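# Comparing Quotient Based Abstractions and Asynchronous $l$-Complete Approximations over All Models of a Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmuck, Tabuada and Raisch showed that the $l$-th quotient based abstraction (QBA) of a state machine is behaviorally contained in its strongest asynchronous $l$-complete approximation (SA$l$CA). They also determined when one particular relation between the QBA and the future-based realization of the SA$l$CA is a simulation. We give exact conditions for arbitrary relations between these machines and for equality of their behaviors. We then ask what the output behavior alone implies, for closed time-invariant behaviors and models in which every state is initial. For a recurrent behavior, the QBA simulates the future-based realization for every model and every $l$ if and only if each finite output string is forced by some history. The two abstractions then have the same behavior. If instead every history has two continuations of some fixed length, there is an infinite-state model whose $l$-th QBA is, for large $l$, at least as tight as the SA$l$CA with memory $2^{cl}$. For QBA computed by partition refinement, another model achieves a tower of exponentials of height $cl$. Apart from the constant $c>0$, neither rate can be improved in general.

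## I. Introduction

Symbolic controller synthesis for a hybrid system starts by replacing the plant with a finite state machine. Computer science and control theory have each contributed a standard way of doing so. A *quotient based abstraction* (QBA) merges states that cannot be told apart within $l$ steps [2]. The *strongest asynchronous $l$-complete approximation* (SA$l$CA) records the output strings of length $l+1$, called dominos, and admits every signal that can be assembled from them [3], [4]. The first construction depends on a state model, while the second depends only on the output behavior.

Schmuck, Tabuada and Raisch [1] compared the two. They proved that the behavior of the QBA is contained in the SA$l$CA. Their main result [1, Thm. 8] concerns a canonical relation from the future-based realization of the SA$l$CA to the QBA. This relation is a simulation iff the model is *domino consistent*, and its inverse is a simulation iff the model is *future unique*. Domino consistency is therefore sufficient for the two behaviors to agree.

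Later work has developed locally refined behavioral abstractions [5], abstractions for output feedback [6], and data-driven versions of SA$l$CA [7]. To our knowledge, three questions left by [1] have remained open. What happens if the canonical relation fails? For which behaviors does the outcome not depend on the model? How much tighter than the SA$l$CA can the QBA be?

In this paper we address these questions in turn. Sec. III gives exact conditions in the setting of [1]. Secs. IV and V contain the main results, for closed time-invariant behaviors. Among recurrent behaviors, Thm. 2 identifies those for which the SA$l$CA is simulated by the QBA of every model. For persistently branching behaviors, Thms. 3 and 4 determine how far a suitable model improves on the inclusion of [1]. We treat both the quotient defined in [1] and the quotient produced by partition refinement, which turn out to be different.

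Several ingredients come from other fields. Merging states with equal bounded futures is the $k$-tails method [8]. The invariants in Sec. III are instances of forward-backward simulations [9]. Histories that force a string were studied by Hochman [10]. Thm. 4 uses the fooling set technique [11], and Thm. 3 (ii) uses the familiar idea that shallow trees can encode very large numbers, see e.g. [12].

## II. Preliminaries

We fix notation in Sec. II-A, describe the original system in Sec. II-B, and recall simulation relations and the two abstractions in Secs. II-C and II-D.

### A. Notation

The output set $Y$ is finite. The empty string is $\lambda$, and $|w|$ is the length of a string $w$. A signal $\omega:\mathbb N_0\to Y$ is extended by $\omega(k)=\diamond$ for $k<0$, and $\omega|_{[a,b]}$ is the string $\omega(a)\cdots\omega(b)$. We write $\operatorname{last}_N(w)$ for the last $N$ symbols of $\diamond^Nw$. Finally, $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

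### B. Modelling the Original System

A *state machine* is a tuple $\mathcal Q=(X,U,Y,\delta,X_0)$ with $X_0\subseteq X$ and $\delta\subseteq X\times U\times Y\times X$. As in the comparison results of [1], only outputs are external. We write $x\xrightarrow{y}x'$ if $(x,u,y,x')\in\delta$ for some $u$. A path *generates* the sequence of its labels, and the *behavior* $\mathcal B(\mathcal Q)$ consists of the signals generated by infinite paths from $X_0$.

For the original system we keep the assumptions of [1]:

- Every state lies on an infinite path from $X_0$.
- There are set-valued maps $H$ and $F$ s.t. $(x,u,y,x')\in\delta$ iff $y\in H(x)$ and $x'\in F(x,u)$.

Let $T(x)=\bigcup_uF(x,u)$, and let $E^n(x)$ be the set of strings generated by paths of length $n$ from $x$. Then
$$E^{n+1}(x)=H(x)\cdot\bigcup_{x'\in T(x)}E^n(x').\tag{1}$$
We put $L_n=\bigcup_xE^n(x)$ and $L=\bigcup_nL_n$.

### C. Simulation Relations

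A relation $\mathcal R$ between the states of $\mathcal Q_1$ and $\mathcal Q_2$ is a *simulation relation* if two conditions hold. Each initial state of $\mathcal Q_1$ is related to an initial state of $\mathcal Q_2$. Whenever $(x_1,x_2)\in\mathcal R$ and $x_1\xrightarrow{y}x_1'$, there is a transition $x_2\xrightarrow{y}x_2'$ with $(x_1',x_2')\in\mathcal R$. We write $\mathcal Q_1\preceq\mathcal Q_2$ if such a relation exists.

### D. The Two Abstractions

**Definition 1.** For $l\ge1$, the SA$l$CA $\widehat{\mathcal B}^l$ is the set of signals $\nu$ s.t. every window $\nu|_{[k-l,k]}$, $k\ge0$, is also such a window of a signal in $\mathcal B(\mathcal Q)$. For $0\le m\le l$, the machine $\widehat{\mathcal Q}^l_m$ has the transitions
$$\omega|_{[k+m-l,\,k+m-1]}\xrightarrow{\ \omega(k)\ }\omega|_{[k+m-l+1,\,k+m]},\qquad \omega\in\mathcal B(\mathcal Q),\ k\ge0 .$$
Its states are the strings on the left, and those obtained for $k=0$ are initial.

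Up to input labels, $\widehat{\mathcal Q}^l_m$ is the $\mathcal I^l_m$-abstract state machine of [1], and its behavior is $\widehat{\mathcal B}^l$ [1, Thm. 1, Lem. 3]. We call $\widehat{\mathcal Q}^l_l$ the *future-based* realization. Its states are the strings in $L_l$, and its transitions correspond to the dominos in $L_{l+1}$. Note that $\widehat{\mathcal B}^{l+1}\subseteq\widehat{\mathcal B}^l$.

**Definition 2.** Let $\Psi^l$ be the partition of $X$ by the value of $E^l$. Let $\Phi^0=\{X\}$, and let $x,x'$ share a cell of $\Phi^{l+1}$ iff $H(x)=H(x')$ and the sets $T(x),T(x')$ meet the same cells of $\Phi^l$.

For a partition $\Theta$, the states of the *quotient* $\mathcal Q/\Theta$ are the cells, and a cell is initial if it meets $X_0$. There is a transition $C\xrightarrow{y}C'$ iff $x\xrightarrow{y}x'$ for some $x\in C$ and $x'\in C'$.

Both partitions are finite, and $\Phi^{l+1}$ refines $\Phi^l$. The QBA of [1, Def. 10] is $\mathcal Q/\Psi^l$, whereas the refinement algorithm [13], [1, Def. 9] computes $\Phi^l$. It is asserted in [1, Prop. 2] that $\Phi^l=\Psi^l$. This fails in general.

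**Example 1.** Let $x,x'$ have output $y_1$, let $q,q_3,q_4$ have output $y_2$, and let $z_3,z_4$ have self-loops and outputs $y_3,y_4$. Put $T(x)=\{q\}$, $T(x')=\{q_3,q_4\}$, $T(q)=\{z_3,z_4\}$ and $T(q_i)=\{z_i\}$. Then $E^3(x)=E^3(x')$. However, $\Phi^2$ separates $q$ from $q_3$ and $q_4$, so $\Phi^3$ separates $x$ from $x'$. ◁

From now on, $\widehat{\mathcal Q}^{l\triangledown}$ stands for either $\mathcal Q/\Psi^l$ or $\mathcal Q/\Phi^l$, and statements about it hold for both choices.

**Lemma 1.**

(i) $\Phi^l$ refines $\Psi^l$, so $E^n(C)$ is well defined for cells $C$ of either partition and $n\le l$. A cell of $\Psi^l$ with $|E^l(C)|=1$ is also a cell of $\Phi^l$.

(ii) If a path of $\widehat{\mathcal Q}^{l\triangledown}$ from $C$ generates $z$ and $|z|\le l+1$, then $z\in E^{|z|}(x)$ for some $x\in C$.

(iii) $\mathcal Q\preceq\widehat{\mathcal Q}^{l\triangledown}$ and $\mathcal B(\mathcal Q)\subseteq\mathcal B(\widehat{\mathcal Q}^{l\triangledown})\subseteq\widehat{\mathcal B}^l$.

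*Proof.* See Appendix A. For $\Psi^l$, part (iii) is [1, Thms. 6 (i) and 7]. ∎

## III. Comparison for a Given State Machine

Following [1], $\mathcal Q$ is *future unique of order $m$* if $|E^m(x)|=1$ for all $x$. It is *domino consistent* if, for every cell $C\in\Psi^l$ and every domino $\zeta b\in L_{l+1}$ with $\zeta\in E^l(C)$, some $x\in C$ has $\zeta b\in E^{l+1}(x)$. The canonical relation of [1] is $\{(\zeta,C)\mid\zeta\in E^l(C)\}$.

Domino consistency asks every cell to support every matching domino. To obtain exact conditions, we allow some cells to be ignored and others to work together.

**Definition 3.** A *domino invariant* is a set of pairs $(\zeta,S)$, where $\zeta\in L_l$ and $S$ is a nonempty set of cells $C$ with $\zeta\in E^l(C)$, that has the following properties.

(a) For every initial state $\zeta$ of $\widehat{\mathcal Q}^l_l$, it contains a pair $(\zeta,S)$ in which all cells are initial.

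(b) If it contains $(\zeta,S)$ and $\zeta\xrightarrow{y}\zeta'$, then it contains a pair $(\zeta',S')$ s.t. every $C'\in S'$ satisfies $C\xrightarrow{y}C'$ for some $C\in S$.

The invariant is *thin* if all its sets $S$ are singletons.

**Theorem 1.** For $l\ge1$ and $0\le m\le l$,

(i) $\widehat{\mathcal Q}^{l\triangledown}\preceq\widehat{\mathcal Q}^l_m$ iff $\mathcal Q$ is future unique of order $m$,

(ii) $\widehat{\mathcal Q}^l_l\preceq\widehat{\mathcal Q}^{l\triangledown}$ iff a thin domino invariant exists, and

(iii) $\mathcal B(\widehat{\mathcal Q}^{l\triangledown})=\widehat{\mathcal B}^l$ iff a domino invariant exists.

*Proof.* See Appendix B. ∎

For $m=l$, part (i) shows that no other relation succeeds where the canonical one fails. For $m=0$, it gives $\widehat{\mathcal Q}^{l\triangledown}\preceq\widehat{\mathcal Q}^l_0$ without the future uniqueness assumed in [1, Cor. 3].

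Domino consistency is the special case of (ii) in which the whole canonical relation forms the invariant. We show in Sec. IV-B that it is strictly stronger than (ii), and that (ii) is strictly stronger than (iii). Moreover, unless P = PSPACE, no polynomial-time test can replace (iii).

**Proposition 1.** For finite $\mathcal Q$ with single-valued $H$, with $Y$ part of the input, deciding whether $\mathcal B(\widehat{\mathcal Q}^{2\triangledown})=\widehat{\mathcal B}^2$ is PSPACE-complete.

*Proof.* See Appendix C. A closely related result on locality of nondeterministic automata is proved in [14]. ∎

## IV. Comparison for a Given Behavior

The conditions above refer to the states of $\mathcal Q$, which the SA$l$CA does not see. We now fix the behavior and let the state machine vary.

### A. Predictable Behaviors

**Definition 4.** A nonempty set $\mathcal B$ of signals is *time-invariant* if deleting the first symbol of a signal in $\mathcal B$ gives a signal in $\mathcal B$. Let $L$ be the set of finite strings occurring in such a set. Then $\mathcal B$ is *closed* if it contains every signal whose prefixes all lie in $L$. A *model* of $\mathcal B$ is a machine as in Sec. II-B with $X_0=X$ and $\mathcal B(\mathcal Q)=\mathcal B$.

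In this setting, $\widehat{\mathcal B}^l$ consists of the signals whose substrings of length $l+1$ all lie in $L$.

**Definition 5.** A string $w$ *forces* $\zeta$ if $\zeta$ is the unique string of its length with $w\zeta\in L$. The behavior is *predictable* if every $\zeta\in L$ is forced by some string. It is *recurrent* if for every $w\in L$ there is a $v$ with $wvw\in L$. A string $v\in L$ is *synchronizing* if $ev\in L$ and $vf\in L$ always imply $evf\in L$.

Future uniqueness requires every state to determine its future. Predictability only requires every finite future to be determined by some history, which may be arbitrarily long.

**Theorem 2.** Let $\mathcal B$ be closed and time-invariant.

(i) If $\mathcal B$ is predictable, then every model satisfies
$$\widehat{\mathcal Q}^l_l\preceq\widehat{\mathcal Q}^{l\triangledown}\quad\text{and}\quad\mathcal B(\widehat{\mathcal Q}^{l\triangledown})=\widehat{\mathcal B}^l\qquad\text{for all }l\ge1 .$$

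(ii) If $\mathcal B$ is recurrent and not predictable, then there is one model for which $\widehat{\mathcal Q}^l_l\not\preceq\widehat{\mathcal Q}^{l\triangledown}$ for all sufficiently large $l$.

(iii) If $\mathcal B$ has no synchronizing string and is not predictable, then for infinitely many $l$ there is a model with $\mathcal B(\widehat{\mathcal Q}^{l\triangledown})\neq\widehat{\mathcal B}^l$.

The models in (ii) and (iii) can be chosen with $U=\{0,1\}$ and single-valued $F$ and $H$.

*Proof.* See Appendix E. ∎

**Corollary 1.** Let $\mathcal B$ be closed and time-invariant. If $\mathcal B$ is recurrent, then $\widehat{\mathcal Q}^l_l\preceq\widehat{\mathcal Q}^{l\triangledown}$ holds for all models and all $l$ iff $\mathcal B$ is predictable. If $\mathcal B$ has no synchronizing string, then the QBA realizes the SA$l$CA for all models and all $l$ iff $\mathcal B$ is predictable.

Intuitively, a forcing history drives any model into a cell with a single future, and these cells form a copy of $\widehat{\mathcal Q}^l_l$. Without predictability, some string always comes with a side branch. A model can keep or drop this branch, and so display one bit of information in its cell. In (ii) the bit reveals a choice that lies beyond the horizon $l$. In (iii) it reveals a past output.

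**Remark 1.** Suppose that $\mathcal B$ is *uniformly recurrent*, i.e., each string of $L$ occurs in all sufficiently long strings of $L$. Then $\mathcal B$ is predictable. This is [10, Cor. 4.3], and it also follows from Lem. 2 below. Hence no model of such a behavior has a QBA that is behaviorally tighter than the SA$l$CA. ◁

### B. Example

Let $L$ be the set of substrings of the Fibonacci word $0100101001001\ldots$, the fixed point of $0\mapsto01$, $1\mapsto0$. The corresponding closed behavior describes a rotation observed through a binary sensor. It is uniformly recurrent, and the strings $11$, $000$, $10101$ and $00100100$ do not occur in it.

Consider the model whose states are the nonempty strings $w\in L$. The output of $w$ is its last symbol, and its successors are the strings $wy\in L$. The state $0$ shows that this model is not future unique of any order $m\ge2$.

The model is not domino consistent for $l=6$ either. The cell $C$ of the state $00$ has $E^6(C)=\{010010,\,010100\}$. It does not contain the state $0$, which can generate $00$. It contains no state ending with $10$, because $10101\notin L$. So all states of $C$ end with $00$, and none of them generates the domino $0100100\in L$. Thus the criteria of [1] do not apply, but Thm. 2 (i) gives simulation and equal behaviors for every $l$.

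In contrast, $\mathcal B=\{0,1\}^{\mathbb N_0}$ is recurrent and not predictable, and $\widehat{\mathcal B}^l=\mathcal B$. For large $l$, the QBA of the model in Thm. 2 (ii) therefore realizes the SA$l$CA without simulating $\widehat{\mathcal Q}^l_l$.

## V. The Gap between QBA and SA$l$CA

Every closed time-invariant behavior has a model with $\mathcal B(\widehat{\mathcal Q}^{l\triangledown})=\widehat{\mathcal B}^l$ for all $l$: take the signals as states and let the shift act on them. We now ask how much better another model can do.

### A. Persistently Branching Behaviors

**Definition 6.** $\mathcal B$ is *persistently branching* if there is a $d\ge1$ s.t. every $w\in L$ has at least two continuations of length $d$ in $L$.

This holds, for instance, if in some model the inputs or disturbances can influence the output within a bounded time from every state.

**Theorem 3.** Let $\mathcal B$ be closed, time-invariant and persistently branching. Then there are a constant $c>0$ and models $\mathcal Q_1,\mathcal Q_2$ of $\mathcal B$ s.t., for all sufficiently large $l$,

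(i) $\mathcal B(\mathcal Q_1/\Psi^l)\subseteq\widehat{\mathcal B}^{N}$ with $N=\lfloor2^{cl}\rfloor$, and

(ii) $\mathcal B(\mathcal Q_2/\Phi^l)\subseteq\widehat{\mathcal B}^{N}$ with $N=\operatorname{tow}(\lfloor cl\rfloor)$.

The model $\mathcal Q_1$ can be chosen with $U=\{0,1\}$ and single-valued $F$ and $H$.

*Proof.* See Appendix F. ∎

The models have infinitely many states and do not depend on $l$. In $\mathcal Q_1$, the tree of futures of a state stores its past. A sequence of branching decisions spells an address, and the distance between its last two branchings encodes the past symbol at that address. A tree of depth $l$ holds exponentially many addresses. In $\mathcal Q_2$, addresses are themselves stored in successor states, so each bounded number of refinement steps exponentiates the memory.

**Corollary 2.** For $\mathcal B$ as in Thm. 3, the QBA of every model realizes the SA$l$CA for all sufficiently large $l$ iff $\mathcal B=\widehat{\mathcal B}^r$ for some $r$.

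*Proof.* Sufficiency follows from Lem. 1 (iii). Conversely, for large $l$ both quotients of $\mathcal Q_1$ have their behavior in $\widehat{\mathcal B}^{l+1}$. So the sequence $\widehat{\mathcal B}^l$ is eventually constant. Its intersection is $\mathcal B$, because $\mathcal B$ is closed. ∎

Both rates in Thm. 3 are optimal up to the value of $c$.

**Theorem 4.** There is a closed, time-invariant, recurrent and persistently branching behavior with $|Y|=5$ s.t., for every model $\mathcal Q$ and all $l,N\ge1$,

(i) $\mathcal B(\mathcal Q/\Psi^l)\subseteq\widehat{\mathcal B}^N$ implies $N\le2\cdot5^l+3$, and

(ii) $\mathcal B(\mathcal Q/\Phi^l)\subseteq\widehat{\mathcal B}^N$ implies $N\le\operatorname{tow}(l+2)$.

*Proof.* See Appendix G. ∎

### B. Some Comments on Control and Future Research

Thm. 3 measures precision against the depth $l$. It does not assert a saving in the number of abstract states, and its models are built for the purpose. It would be interesting to know which rates occur for physical models, such as piecewise affine plants.

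All results compare output behaviors. Transferring them to controller synthesis requires relations that also account for inputs and for the information available to the controller, see [1, Sec. V-D] and [6].

Finally, Cor. 1 settles the simulation question for all closed, time-invariant, recurrent behaviors. Equality of behaviors for all models and large $l$ is settled if $\mathcal B$ is predictable, has no synchronizing string, or is persistently branching. We do not have a criterion for the remaining behaviors.

## VI. Conclusion

We have extended the comparison of [1] to arbitrary simulation relations, to equality of behaviors, and to the quotient computed by partition refinement. For closed time-invariant behaviors, the influence of the state model is governed by which strings a history can force. If all strings can be forced, QBA and SA$l$CA have the same behavior for every model. If no long string can be forced, suitable models let a QBA of depth $l$ match an SA$l$CA of exponential memory, or of tower memory under partition refinement. These rates are optimal in general.

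## Appendix: Proofs

### A. Proof of Lem. 1

(i) The first claim follows from (1) by induction on $l$. For $n\le l$, the set $E^n(x)$ consists of the prefixes of length $n$ of the strings in $E^l(x)$, so it is constant on cells.

The second claim is trivial for $l=0$. If $E^{l+1}(x)=\{y\zeta\}$, then (1) gives $H(x)=\{y\}$ and $E^l(x')=\{\zeta\}$ for all $x'\in T(x)$. By induction, $T(x)$ meets exactly one cell of $\Phi^l$, and this cell depends only on $\zeta$. Hence all such states $x$ share a cell of $\Phi^{l+1}$.

(ii) We use induction on $|z|$, the case $z=\lambda$ being trivial. Let $z=yz'$, and let the path begin with $C\xrightarrow{y}C'$, witnessed by $x\xrightarrow{y}x'$. Since $|z'|\le l$, the induction hypothesis gives $z'\in E^{|z'|}(C')=E^{|z'|}(x')$. Hence $z\in E^{|z|}(x)$.

(iii) Relating each state to its cell is a simulation, which gives the first inclusion. Let $\nu\in\mathcal B(\widehat{\mathcal Q}^{l\triangledown})$. By (ii), all substrings of $\nu$ of length $l+1$ lie in $L$, and $\nu|_{[0,l-1]}\in E^l(x)$ for some $x\in X_0$. These two facts cover the windows without and with $\diamond$, respectively. ∎

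### B. Proof of Thm. 1

(i) "⇒": By transitivity, $\mathcal Q\preceq\widehat{\mathcal Q}^l_m$. Every $x$ is reachable and is therefore related to some state $\hat x$. All paths of length $m$ from $\hat x$ generate the last $m$ symbols of $\hat x$. Thus $|E^m(x)|=1$.

"⇐": Consider any infinite path of the quotient from an initial cell, with output $\nu$. If it visits $C$ at time $k$, relate $C$ to $\nu|_{[k+m-l,k+m-1]}$. Paths induced by paths of $\mathcal Q$ show that each initial cell is related to an initial state.

Take such a related pair and a transition $C\xrightarrow{y}C'$. Keep the first $k$ steps of the path, append this transition, and continue arbitrarily. Call the new output $\nu'$. Since $|E^m(C)|=1$, Lem. 1 (ii) shows that $\nu$ and $\nu'$ agree up to time $k+m-1$.

By Lem. 1 (iii), $\nu'|_{[k+m-l,k+m]}=\omega|_{[k'+m-l,k'+m]}$ for some $\omega\in\mathcal B(\mathcal Q)$ and some $k'$. Here $k'\ge0$, because $\omega(k')=y\ne\diamond$. So $\widehat{\mathcal Q}^l_m$ has a $y$-transition from $\nu|_{[k+m-l,k+m-1]}$ to $\nu'|_{[k+m-l+1,k+m]}$, and the latter string is related to $C'$.

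(ii) A thin invariant is a simulation relation by Def. 3. Conversely, let $(\zeta,C)$ belong to a simulation relation. The state $\zeta$ generates the string $\zeta$, so $C$ does as well, and $\zeta\in E^l(C)$ by Lem. 1 (ii). Thus the pairs $(\zeta,\{C\})$ form a thin invariant.

(iii) "⇐": Let $\nu\in\widehat{\mathcal B}^l$ be generated by the path $\zeta_0\zeta_1\cdots$ of $\widehat{\mathcal Q}^l_l$. Def. 3 yields pairs $(\zeta_t,S_t)$ s.t. the cells of $S_0$ are initial and each cell of $S_{t+1}$ has a $\nu(t)$-predecessor in $S_t$. So every prefix of $\nu$ is generated from an initial cell. As the quotient is finite, König's lemma gives $\nu\in\mathcal B(\widehat{\mathcal Q}^{l\triangledown})$. The reverse inclusion is Lem. 1 (iii).

"⇒": Consider a finite path of $\widehat{\mathcal Q}^l_l$ from an initial state that generates $w$ and ends in $\zeta$. Let $S$ be the set of cells $C$ with $\zeta\in E^l(C)$ that are reached from an initial cell by generating $w$. We show that these pairs $(\zeta,S)$ form an invariant.

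The string $w\zeta$ is a prefix of a signal in $\widehat{\mathcal B}^l=\mathcal B(\widehat{\mathcal Q}^{l\triangledown})$, so $S\ne\emptyset$ by Lem. 1 (ii). Property (a) is the case $w=\lambda$. For (b), extend the path by $\zeta\xrightarrow{y}\zeta'$, and let $(\zeta',S')$ be the resulting pair. Each $C'\in S'$ has a $y$-predecessor $C$ that is reached by $w$. This cell generates $y\zeta'$, which begins with $\zeta$. Hence $C\in S$. ∎

### C. Proof of Prop. 1

Both abstractions can be built in polynomial time, and equivalence of nondeterministic automata is in PSPACE.

For hardness we use the following result of [15]. It is PSPACE-complete to decide whether a nondeterministic automaton $A$ over an alphabet $\Sigma$, all of whose states are initial and final, accepts $\Sigma^*$. We may assume that $A$ accepts $\Sigma^3$, which can be tested directly. By taking disjoint copies, we may also assume that $A$ has at least three transitions.

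For each transition $e$ of $A$, create a state $t_e$ with a new output symbol $t_e$ and a self-loop. Also create states $e^+,e^-$ whose output is the label of $e$. Both have the successors $f^+,f^-$ for every transition $f$ that can follow $e$. In addition, $e^+$ has the successor $t_e$, and $e^-$ has the successors $t_f$ for all $f\ne e$. All states are initial.

The sets $E^2(x)$ are pairwise different, so both quotients are isomorphic to $\mathcal Q$. The prefixes of $\mathcal B(\mathcal Q)$ are the strings $vt_f^k$ with $v$ accepted by $A$ and $f,k$ arbitrary. The prefixes of $\widehat{\mathcal B}^2$ are the strings $vt_f^k$ with $v\in\Sigma^*$. Both behaviors are closed, so they agree iff $A$ accepts $\Sigma^*$. ∎

### D. Tree Models and Avoidable Strings

From now on, $\mathcal B$ is closed and time-invariant. A string $w\in L$ is *branching* if $wy\in L$ for at least two symbols $y$.

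Suppose that for each $\omega\in\mathcal B$ we have a prefix-closed set $\mathcal T_\omega\subseteq L$ that contains the prefixes of $\omega$. Suppose also that each $w\in\mathcal T_\omega$ has one or two *children* $wy\in\mathcal T_\omega$. The associated *tree model* has the states $(\omega,w)$ with $\lambda\ne w\in\mathcal T_\omega$, all of them initial. The output of $(\omega,w)$ is the last symbol of $w$. Its successors are the states $(\omega,wy)$ with $wy\in\mathcal T_\omega$, and a binary input selects among them.

This is a model of $\mathcal B$. Every generated signal lies in $\mathcal B$ by closedness and time invariance, and $\omega$ is generated from $(\omega,\omega(0))$.

Call $p=sy\in L$, with $y\in Y$, *avoidable* if $ws$ is branching whenever $wp\in L$.

**Lemma 2.** If $\mathcal B$ is not predictable, an avoidable string exists. If $p$ is avoidable, every $v\in L$ can be extended to a signal in $\mathcal B$ in which no occurrence of $p$ ends after $v$.

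*Proof.* Suppose that no string is avoidable. We show by induction on $|\zeta|$ that for every $s\zeta\in L$ there is a $w$ s.t. $ws$ forces $\zeta$. Taking $s=\lambda$ then gives predictability.

The case $\zeta=\lambda$ is trivial. Let $\zeta=\zeta'y$. As $s\zeta'y$ is not avoidable, some $w_1s\zeta'$ forces $y$. By induction, some $w_2w_1s$ forces $\zeta'$. Each continuation of $w_2w_1s$ of length $|\zeta|$ then begins with $\zeta'$, and its last symbol continues $w_1s\zeta'$. So it equals $\zeta$.

For the second claim, extend $v$ one symbol at a time. Whenever an admissible symbol would complete $p$, the current string is branching, and we choose another symbol. The limit lies in $\mathcal B$ by closedness. ∎

### E. Proof of Thm. 2

*Part (i).* For $\zeta\in L_l$, let $C_\zeta=\{x\mid E^l(x)=\{\zeta\}\}$. Consider a transition $\zeta\xrightarrow{y}\zeta'$ of $\widehat{\mathcal Q}^l_l$, with domino $z=y\zeta'$, and let $w$ force $z$. Take a path of the model that generates $wz$, and let $x$ be its state after $w$.

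Every string generated from $x$ continues $w$, so $E^{l+1}(x)=\{z\}$. Hence $x\in C_\zeta$, $H(x)=\{y\}$ and $T(x)\subseteq C_{\zeta'}$. By Lem. 1 (i), the nonempty sets $C_\zeta$ and $C_{\zeta'}$ are cells of both partitions, and $C_\zeta\xrightarrow{y}C_{\zeta'}$.

All cells are initial, so the pairs $(\zeta,C_\zeta)$ form a simulation relation. Equality of the behaviors follows from Lem. 1 (iii).

*A construction for parts (ii) and (iii).* Fix an avoidable string $p=sy$. For each $\omega\in\mathcal B$ we will specify a set $J_\omega$ of times $t$ at which $\omega|_{[0,t]}$ ends with $p$. For each $t\in J_\omega$, use Lem. 2 to choose a signal that agrees with $\omega$ before time $t$ and in which no occurrence of $p$ ends at a time $\ge t$. This signal leaves $\omega$ exactly at time $t$.

Let $\mathcal T_\omega$ consist of the prefixes of $\omega$ and of the chosen signals, and take the tree model. It has two properties.

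(P1) Every string in $\mathcal T_\omega$ that ends with $p$ is a prefix of $\omega$.

(P2) The prefix $\omega|_{[0,t-1]}$ has a child other than $\omega|_{[0,t]}$ iff $t\in J_\omega$.

Let $\zeta\in L_l$ have a prefix $\zeta_1y$ that ends with $p$, where $\zeta_1\ne\lambda$. Call a cell $C$ with $\zeta\in E^l(C)$ *marked* if some string in $E^l(C)$ begins with $\zeta_1$ but not with $\zeta_1y$.

If $\zeta\in E^l(C)$, every state of $C$ has the form $(\omega,w_0\zeta(0))$ with $w_0\zeta\in\mathcal T_\omega$. By (P1), $w_0\zeta_1y$ is a prefix of $\omega$. By (P2), for every state of $C$,
$$C\text{ is marked}\iff|w_0\zeta_1|\in J_\omega.\tag{2}$$

*Part (ii).* Call a nonempty string $r$ a *return* if $pr\in L$ ends with $p$ and contains exactly two occurrences of $p$. By recurrence, every string of $L$ containing $p$ can be extended until another occurrence of $p$ ends. So there are returns $r,r'$ with $prr'\in L$.

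We can arrange that $r'\ne r$. If they are equal, replace the last symbol of $prr'$ by a different admissible symbol, which is possible as $p$ is avoidable. Extending to the next occurrence of $p$ gives a second return that is longer than $r$.

A string ending with $pr$ has exactly the string $r$ after its second to last occurrence of $p$, and likewise for $r'$. Therefore
$$\text{no string ends with both }prr'\text{ and }pr.\tag{3}$$

Now define
$$J_\omega=\{t\mid\omega|_{[0,t]}\text{ ends with }pr\text{ and }\omega|_{[t+1,t+|r'|]}\ne r'\}.$$
Let $l\ge|prr'|$. By recurrence, strings can be extended to the left, so some domino $\zeta y\in L_{l+1}$ ends with $prr'$. Since $p$ is avoidable, $\zeta y'\in L$ for some $y'\ne y$. Define $\zeta_1$ by $\zeta y=\zeta_1yr'$. Consider a cell $C$ with $\zeta\in E^l(C)$ and any of its states $(\omega,w_0\zeta(0))$.

- If $C$ is marked, then (2) shows that $w_0\zeta y$ is not a prefix of $\omega$. By (P1), $w_0\zeta y\notin\mathcal T_\omega$. So no state of $C$ generates $\zeta y$.
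- If $C$ is not marked, then (2) shows that $w_0\zeta y$ is a prefix of $\omega$. By (3), $|w_0\zeta|\notin J_\omega$, and (P2) gives $w_0\zeta y'\notin\mathcal T_\omega$. So no state of $C$ generates $\zeta y'$.

By Lem. 1 (ii), no cell of the quotient generates both $\zeta y$ and $\zeta y'$. The initial state $\zeta$ of $\widehat{\mathcal Q}^l_l$ generates both, so no simulation relation exists.

*Part (iii).* For every $v\in L$ there are strings $e,f$ with $ev,vf\in L$ and $evf\notin L$. Both are necessarily nonempty. In particular, all strings of $L$ can be extended to the left.

Choose an arbitrarily long $v\in L$ that ends with $p$ and has $|v|\ge2$. Choose $e,f$ as above with $|e|+|f|$ minimal, and write $evf=a\zeta b$ with $a,b\in Y$. By minimality, $a\zeta\in L$ and $\zeta b\in L$. Put $l=|\zeta|\ge|v|$. Then $a\zeta b$ is a prefix of a signal in $\widehat{\mathcal B}^l$.

Define $\zeta_1$ by $ev=a\zeta_1y$, and put
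$$J_\omega=\{t\mid\omega|_{[0,t]}\text{ ends with }a\zeta_1y\}.$$
By (2), a state $(\omega,w_0\zeta(0))$ that generates $\zeta$ lies in a marked cell iff $w_0$ ends with $a$.

Suppose that a path of the quotient generates $a\zeta b$, and let $C$ be its cell after $a$. By Lem. 1 (ii), $\zeta\in E^l(C)$. The cell $C$ contains a successor of a state with output $a$, so it is marked. Again by Lem. 1 (ii), some state $(\omega,w_0\zeta(0))$ of $C$ generates $\zeta b$, whence $w_0\zeta b\in L$. Since $C$ is marked, $w_0$ ends with $a$. This gives $a\zeta b\in L$, a contradiction. ∎

### F. Proof of Thm. 3

Call a model *labelled* if each state $x$ carries a nonempty string $w(x)\in L$ whose last symbol is the only output of $x$, and each transition appends one symbol to this string. Tree models are labelled.

**Lemma 3.** Let $N\ge1$. If $\mathcal Q$ is labelled and $\operatorname{last}_N(w(x))$ is constant on each cell of $\Theta$, then $\mathcal B(\mathcal Q/\Theta)\subseteq\widehat{\mathcal B}^N$.

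*Proof.* Let the path $C_0C_1\cdots$ generate $\nu$, and let $z_t$ be the constant value on $C_t$. Then $z_t$ ends with $\nu(t)$. A transition $x\to x'$ that witnesses step $t$ satisfies $\operatorname{last}_{N+1}(w(x'))=z_t\nu(t+1)$, and this string ends with $z_{t+1}$. By induction, $z_t$ ends with $\nu|_{[\max(0,t-N+1),t]}$. So for $t\ge N-1$, the window $\nu|_{[t-N+1,t+1]}$ is a suffix of a label and lies in $L$. ∎

Let $d$ be as in Def. 6. Among any $d$ consecutive prefixes of a signal in $\mathcal B$, one is branching, since otherwise the shortest would have only one continuation of length $d$.

For an integer $\kappa\ge1$, a *segment of class $\kappa$ after $v$* is a string $g$ s.t. $vg$ is branching and $\kappa d\le|g|<(\kappa+1)d$. Every signal in $\mathcal B$ with prefix $v$ thus continues $v$ with a segment of each class. The length of a segment determines its class. We write $\operatorname{bin}(n)$ for the binary expansion of $n\ge1$.

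*Part (i).* Order $Y$, number the symbols of $Y\cup\{\diamond\}$ by $1,\dots,|Y|+1$, and put $K=(|Y|+2)d$. The *address* of $n$ is the bit string
$$q(n)=\operatorname{bin}(n)\,1\,0^{|\operatorname{bin}(n)|}.$$
Reading from the right shows that a bit string ends with at most one address.

Given $\omega\in\mathcal B$, we define branching strings $v_\sigma$, called *forks*, for all $\sigma\in\{0,1\}^*$. Let $v_\lambda$ be the shortest nonempty branching prefix of $\omega$.

Given $v_\sigma$, choose symbols $y_0<y_1$ that continue it in $L$. If $v_\sigma$ is a prefix of $\omega$, let one of them be the next symbol of $\omega$. For $i\in\{0,1\}$, obtain $v_{\sigma i}$ by appending to $v_\sigma$ a segment that begins with $y_i$. This segment follows $\omega$ if $v_\sigma y_i$ is a prefix of $\omega$. Its class is chosen as follows.

- If $\sigma i=\tau q(n)$ for some $\tau$ and $n$, the class is the number of the $n$-th last symbol of $v_\tau$, taken to be $\diamond$ if $n>|v_\tau|$.
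- Otherwise, the class is $1$.

All these segments are shorter than $K$. Let $\mathcal T_\omega$ be the set of prefixes of the forks, and let $\mathcal Q_1$ be the tree model. The forks are exactly the strings with two children.

Let $x=(\omega,w)$, and let $v_\tau$ be the shortest fork with prefix $w$, so that $|v_\tau|-|w|\le K-1$. The set $E^l(x)$ determines all $g$ with $|g|\le l-1$ and $wg\in\mathcal T_\omega$. It therefore shows the forks within $l-2$ symbols after $w$, together with the order of their children. In particular, for large $l$ it determines $|v_\tau|-|w|$.

Put $k=\lfloor l/(2K)\rfloor-1$, and let $1\le n<2^k$. Then $|q(n)|\le2k+1$, so
$$|v_{\tau q(n)}|-|w|\le(2k+2)(K-1)\le l-2 .$$
Using only $E^l(x)$, we can thus start at the first fork, follow the directions $q(n)$, and read the class of the last segment. This gives the $n$-th last symbol of $v_\tau$.

Hence $E^l(x)$ determines $\operatorname{last}_{2^k-1}(v_\tau)$, and therefore $\operatorname{last}_{2^k-K}(w)$. By Lem. 3, part (i) holds for any $c<1/(2K)$ and all large $l$.

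*Part (ii).* Let $\Gamma=Y\cup\{\diamond,0,1\}$, and now put $K=(|\Gamma|^{16}+1)d$. For a nonempty $w\in L$ and a sequence $\pi=\pi_1\pi_2\cdots$ over $\Gamma$, define the *message* $\mu=\mu(w,\pi)$ as follows. The entry $\mu_{2i-1}$ is the $i$-th last symbol of $w$, or $\diamond$ if $i>|w|$, and $\mu_{2i}=\pi_i$.

Number $\Gamma^{16}$ by $1,\dots,|\Gamma|^{16}$, and let $\kappa(w,\pi)$ be the number of $\mu_1\cdots\mu_{16}$. For $n\ge1$, put
$$\rho_n(w,\pi)=\mu_n\operatorname{bin}(n)\diamond\diamond\diamond\cdots .$$

The states of $\mathcal Q_2$ are the triples $(w,g,\pi)$ s.t. $w\ne\lambda$, $|g|<K$ and $wg$ is branching. All of them are initial. There is a single input, and the output is the last symbol of $w$. The transitions are as follows.

- The state $(w,yg,\pi)$ has the single successor $(wy,g,\pi)$.
- The state $(w,\lambda,\pi)$, called a *fork*, has the successors $(wy,g,\rho_n(w,\pi))$ for all $n\ge1$ and all segments $yg$ of class $\kappa(w,\pi)$ after $w$.

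Every generated signal lies in $\mathcal B$ by closedness and time invariance. Every $\omega\in\mathcal B$ is generated: start in a state $(\omega(0),g,\pi)$ s.t. $\omega(0)g$ is a branching prefix of $\omega$, and always choose a segment that follows $\omega$. So $\mathcal Q_2$ is a model, labelled by $w$.

Forks are exactly the states with successors of different outputs. The $\Phi^2$-cell of a state therefore shows whether it is a fork. If it is not, its $\Phi^{i+1}$-cell determines the $\Phi^i$-cell of its successor. For $i\ge2$, this gives two facts.

(R1) The $\Phi^{i+K-1}$-cell of $(w,g,\pi)$ determines $|g|$ and the $\Phi^i$-cell of the fork $(wg,\lambda,\pi)$.

(R2) The $\Phi^{i+K}$-cell of a fork determines the class of its segments and the set of $\Phi^i$-cells of the forks reached next.

Let $h_0=8$ and $h_{j+1}=2^{h_j-4}$. We claim that the $\Phi^{(j+1)K+2}$-cell of a fork determines the first $2h_j$ symbols of its message. For $j=0$ this follows from (R2) with $i=2$.

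Assume the claim for $j$. By (R2), the $\Phi^{(j+2)K+2}$-cell of a fork $(w,\lambda,\pi)$ determines the set of prefixes of length $2h_j$ of the messages of the next forks. Their even positions give the set of prefixes of length $h_j$ of the sequences $\rho_n(w,\pi)$, $n\ge1$. Such a prefix contains $\diamond$ after its first position iff $n<2^{h_j-2}$, and in that case it displays both $n$ and $\mu_n$. Since $2h_{j+1}=2^{h_j-3}$, the claim holds for $j+1$.

Now put $j=\lfloor(l-1)/K\rfloor-2$, so that $l\ge(j+2)K+1$. By (R1) and the claim, the $\Phi^l$-cell of any state $(w,g,\pi)$ determines $|g|$ and $\operatorname{last}_{h_j}(wg)$. It therefore determines $\operatorname{last}_{h_j-K}(w)$.

Induction gives $h_j\ge\operatorname{tow}(j)+7$. By Lem. 3, part (ii) holds for any $c<1/K$ and all large $l$. We take $c$ small enough for both parts. ∎

### G. Proof of Thm. 4

Let $Y=\{0,1,\langle,\#,\rangle\}$. Let $\mathcal B$ consist of the signals that contain no string $\langle v\#v'\rangle$ in which $v\ne v'$ are binary strings of equal length. This behavior is closed and time-invariant. It is persistently branching because $0$ and $1$ can always be appended. It is recurrent because $w\in L$ implies $w\#\#w\in L$.

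Let $\Theta$ be a finite partition with $\mathcal B(\mathcal Q/\Theta)\subseteq\widehat{\mathcal B}^N$. We may assume that $N\ge2$, and we put $n=\lfloor N/2\rfloor-1$. For each $v\in\{0,1\}^n$, choose a path of the quotient that generates $\langle v\#v\rangle000\cdots$, and let $C_v$ be its cell after $\#$.

If $C_v=C_{v'}$ for some $v\neq v'$, the quotient generates $\langle v\#v'\rangle000\cdots$. This signal is not in $\widehat{\mathcal B}^N$, since its forbidden prefix has length $2n+3\le N+1$. Hence $|\Theta|\ge2^n$, and
$$N\le2n+3\le2\log_2|\Theta|+3 .$$

Part (i) now follows from $|\Psi^l|\le2^{5^l}$.

For (ii), put $b_l=2\log_2|\Phi^l|+3$. Def. 2 gives $|\Phi^1|\le2^5$ and $|\Phi^{l+1}|\le2^{5+|\Phi^l|}$. Thus $b_1\le13<\operatorname{tow}(3)$ and $b_{l+1}\le13+2^{(b_l-1)/2}$. As $13+2^{(t-1)/2}\le2^t$ for $t\ge16$, induction yields $b_l\le\operatorname{tow}(l+2)$. ∎
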